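# Trading depth for anchors in the neural extrapolation of conditional extreme quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural approximations of conditional extreme quantiles combine a network in the covariate with one or two intermediate conditional quantiles, called anchors. We determine, up to constant factors, the best worst-case approximation error for any fixed number of exactly known anchors and any depth above a polylogarithmic threshold. The networks have a fixed, sufficiently large width and a bounded number of eLU neurons. The distributions have a $J$-th order heavy-tailed expansion with Hölder coefficients, non-vanishing amplitudes and separated exponents. The lower bound allows the network to choose its anchor levels adaptively, while the upper bound uses fixed levels. When all orders are equally smooth, each pair of anchors removes one order from the required depth, until the accuracy reaches a level set by the remainder. Beyond that level, additional anchors do not change the order of the required depth.

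**Keywords:** Extreme-value theory, conditional quantile, neural networks, approximation lower bound, Chebyshev system

**MSC:** 62G32, 68T07, 41A25, 41A46

## 1 Introduction

Maps of rainfall or flood return levels require conditional quantiles $q(1-\alpha\mid y)$ at tail probabilities $\alpha$ too small to be reached by the observations near the location $y$. Following Weissman [15], one starts from an accessible quantile $q(1-\delta\mid y)$, the *anchor*, and extrapolates. The extrapolation is increasingly entrusted to learning methods, see the review [6].

Allouche, Girard and Gobet [2] propose two such networks for heavy tails. Their Conditional Extrapolation Neural Network (CENN) has one anchor and represents each tail parameter by a ReLU network in $y$, of depth polynomial in $1/\alpha$ [2, Theorem 3]. Their Location-Dispersion Neural Network has two anchors and needs no network in $y$, but it relies on a restrictive model [2, Theorem 4]. This contrast raises two questions in the general model. How much depth is necessary, and how much does an additional anchor save?

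We answer both for a fixed number of exact anchors, networks of fixed width with boundedly many eLU neurons, and non-degenerate $J$-th order expansions with Hölder coefficients. Theorems 1 and 2 give matching bounds, logarithmic factors included, at every depth above a polylogarithmic threshold. The CENN turns out to be rate-optimal among one-anchor networks, and further anchors can reduce its depth by a power of $\delta$. The bounds also show that no prescribed depth guarantees the accuracy announced in [2, Theorem 3]. As in [2], the theorems concern approximation error, not sampling error.

Without anchors, ReLU networks of fixed width and depth $p$ approximate $s$-Hölder functions of $d$ variables at the optimal rate $p^{-2s/d}$ [13, 17]. The known lower bounds count the sign patterns of a fixed class of functions [1, 11, 13, 17]. They do not apply here, because an anchored network reads the distribution that it approximates. Counting unknown parameters is not a proof either: about $\log_2 m$ adaptive continuous measurements can recover a vector of $\mathbb R^m$ to any precision [10]. Our lower bound combines a volume-preserving flow, which the anchors cannot detect, with a uniform law of large numbers. The upper bound builds on the classical elimination of error terms by Richardson, Prony and Shanks [4]. Several intermediate conditional quantiles are also used in [5] to estimate the tail-index. To our knowledge, the trade-off between anchors and depth has not been determined before.

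Section 2 describes the distributions and the networks. Section 3 states the two bounds, and Section 4 draws their consequences for depth. All proofs are in the Appendix.

## 2 Extrapolation principle with several anchors

Let $\Pi=[0,1]^d$ and $h(x\mid y)=\log q(1-e^{-x}\mid y)$, extended by continuity to $x=0$. For $0<\alpha\le\delta/e$, put
$$D=\log(1/\delta),\qquad T=\log(1/\alpha),\qquad L=T-D\ge1 .$$
The task is to approximate $h(T\mid y)$ from $y$ and a few values of $h(\cdot\mid y)$ on $[0,D]$.

**Heavy-tailed distributions.** Fix $J\ge2$, exponents $0<\beta_2<\dots<\beta_J\le\beta$ and regularities $s_1,\dots,s_J\in(0,\infty]$. Fix $A\ge\beta+2$ such that $\beta_{j+1}-\beta_j\ge2/A$. The class $\mathcal C$ consists of the conditional distributions satisfying, for $x\ge0$ and $y\in\Pi$,
$$h(x\mid y)=b(y)+\gamma(y)x+\sum_{j=2}^Jc_j(y)e^{-\lambda_j(y)x}+r(x\mid y),\tag{1}$$
under the following conditions.

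- The functions $b$ and $r$ are continuous, with $|b|\le A$ and $|r(x\mid y)|\le Ae^{-\beta x}$.
- One has $\gamma,|c_j|\in[1/A,A]$, $\lambda_j\in[\beta_j,A]$ and $\lambda_{j+1}-\lambda_j\ge1/A$.
- The Hölder norms $\|\gamma\|_{C^{s_1}}$, $\|c_j\|_{C^{s_j}}$ and $\|\lambda_j\|_{C^{s_j}}$ are at most $A$. By convention, $s_j=\infty$ means that the corresponding functions are constant.

Here $\gamma$ is the tail-index and $-\lambda_j$ plays the role of $\bar\rho_j$ in [2]. As there, no quantitative regularity in $y$ is imposed on the scale or on the remainder.

**Relation to the $J$-th order condition.** For $J=2$ and $r=o(e^{-\lambda_2x})$, expansion (1) gives the second-order condition of [2] with a pure power auxiliary function.

For $J\ge3$, we use (1) because conditions (15) and (17) of [2] cannot hold together. In the notation of that paper, they would make $V(t)=\log U(t)-\gamma\log t-c_2t^{\rho_2}/\rho_2$ satisfy
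$$t^{-\bar\rho_3}\{V(tz)-V(t)\}\to c_2c_3R_3(z).$$
This forces $R_3(z^2)=(1+z^{\bar\rho_3})R_3(z)$, contradicting $R_3(z)\sim(z-1)^2/2$ as $z\to1$. Expansion (1) keeps the intended property that log-spacings are sums of eLU functions, up to a linear term and a remainder.

**Anchored networks.** Fix integers $K\ge1$, $Q\ge0$ and $W$. A *$K$-anchor network of depth $p$* has input $y$, at most $p$ hidden layers of at most $W$ neurons, and an affine output. With $z,z'$ denoting affine functions of the previous layer, each neuron computes one of the following:

- the ReLU function $\max(z,0)$, or the product $zz'$;
- the eLU function, equal to $e^z-1$ for $z<0$ and to $z$ otherwise (at most $Q$ such neurons in total);
- an anchor $h(\min(D,\max(z,0))\mid y)$ (at most $K$ such neurons in total).

An anchor level may thus depend on $y$ and on earlier anchors. For suitable $W$ and $Q$, the logarithm of the CENN approximation is a one-anchor network. The quantity of interest is
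$$\mathcal E_K(p)=\sup_{h\in\mathcal C}\ \inf_{\mathcal N}\ \sup_{y\in\Pi}|\mathcal N(y)-\log q(1-\alpha\mid y)|,$$
where $\mathcal N$ ranges over $K$-anchor networks of depth $p$. The architecture, the weights and the anchor levels may all be tuned to the distribution.

## 3 The optimal approximation error

Let $\eta_j=p^{-2s_j/d}$, with $\eta_j=0$ if $s_j=\infty$. To each order $j=2,\dots,J$ attach the two numbers
$$\omega_j^+=\eta_j\,\delta^{\beta_j}D,\qquad \omega_j^-=\eta_j\,\delta^{\beta_j}/D .$$
Sort them as $\omega_{(1)}\ge\dots\ge\omega_{(2J-2)}$, always placing $\omega_j^+$ before $\omega_j^-$. Set $\omega_{(0)}=\infty$, and $\omega_{(k)}=0$ for $k>2J-2$. Define
$$E_K(p)=\omega_{(K)}+\delta^\beta+L\min\{\eta_1,\ \omega_{(K-1)}+\delta^\beta\}.\tag{2}$$

Throughout, we assume that
$$\delta\le\delta_0,\qquad\alpha\le\delta/e,\qquad p\ge p_0:=T^{\max(8,\,d/s_1,\dots,\,d/s_J)}.\tag{3}$$
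In particular, $\eta_j\le T^{-2}$. The positive constants $\delta_0,c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\mathcal C,K,Q,W$.

**Theorem 1.** *There is $W_0=W_0(d,J,K)$ such that, for $W\ge W_0$ and under (3),*
$$\mathcal E_K(p)\le C\,E_K(p).$$
*The bound is attained with ReLU neurons and anchors only, the anchors having tail probabilities among $\delta,e\delta,\dots,e^{K-1}\delta$.*

**Theorem 2.** *Under (3), there is a distribution in $\mathcal C$ such that every $K$-anchor network $\mathcal N$ of depth $p$ satisfies*
$$\mathrm{Leb}\big\{y\in\Pi:\ |\mathcal N(y)-\log q(1-\alpha\mid y)|\ge c\,E_K(p)\big\}\ge2^{-d-2}\,3^{-K-1}.$$

Hence $\mathcal E_K(p)\asymp E_K(p)$ for $W\ge W_0$, and the rate is the same in $L^1(\Pi)$. Adaptive or widely spaced anchor levels gain at most a constant factor.

Formula (2) describes how anchors should be spent. The first one removes the scale $b$. The term of order $j$ leaves an error $\omega_j^+$ if it receives no anchor, $\omega_j^-$ if it receives one, and no error if it receives two. The tail-index is either stored in the network, at cost $L\eta_1$, or read from one more anchor, which multiplies the remaining errors by $L$.

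The best allocation need not follow the order of the expansion. If $s_3<s_2<\infty$, the third-order term takes priority over the second-order term once $p^{2(s_2-s_3)/d}>D^2\delta^{\beta_2-\beta_3}$.

## 4 Consequences for the depth

### 4.1 Equally smooth coefficients

Let $p_K(\varepsilon)$ be the smallest $p\ge p_0$ with $\mathcal E_K(p)\le\varepsilon$. Put $w_1=1$, $w_K=0$ for $K\ge2J$, and
$$w_{2j-2}=\delta^{\beta_j}D,\qquad w_{2j-1}=\delta^{\beta_j}/D,\qquad j=2,\dots,J.$$

**Corollary 3.** *Assume $s_1=\dots=s_J=s<\infty$, $W\ge W_0$, $\delta\le\delta_0$ and $\alpha\le\delta/e$.*

- *If $\varepsilon\ge CL\delta^\beta$, then $p_K(\varepsilon)\asymp p_0+(Lw_K/\varepsilon)^{d/(2s)}$.*
- *If $C\delta^\beta\le\varepsilon\le cL\delta^\beta$, then $p_K(\varepsilon)\asymp p_0+(L/\varepsilon)^{d/(2s)}$ for every fixed $K$.*
- *If $\varepsilon\le c\delta^\beta$, then $p_K(\varepsilon)=\infty$.*

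With $2J$ anchors, the depth needed for accuracy $CL\delta^\beta$ is polylogarithmic in $1/\alpha$. Improving this accuracy by a suitable constant factor requires depth at least of order $\delta^{-\beta d/(2s)}$. If $\beta>\beta_J$ and $T=O(D)$, then $2J$ is the smallest number of anchors that reaches $CL\delta^\beta$ at polylogarithmic depth. Table 1 gives an example.

| $K$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Depth | $\delta^{-9/2}$ | $D^{3/2}\delta^{-3}$ | $D^{-3/2}\delta^{-3}$ | $D^{3/2}\delta^{-3/2}$ | $D^{-3/2}\delta^{-3/2}$ | $p_0$ |

Table 1: Order of $p_K(CL\delta^3)$ for $d=3$, $s=1$, $J=3$, $(\beta_2,\beta_3,\beta)=(1,2,3)$ and $T=O(D)$.

### 4.2 A single hard distribution

The distribution in Theorem 2 depends on $(\alpha,\delta,p)$. Along a sequence of such triples, it can be held fixed at an arbitrarily small cost.

**Corollary 4.** *Let $(\alpha_n,\delta_n,p_n)$ satisfy (3), and let $\zeta_n\to0$. There is one distribution in $\mathcal C$ such that, for infinitely many $n$, every $K$-anchor network of depth $p_n$ has uniform error at least $\zeta_nE_K(p_n)$. For each $y$, its remainder $r(x\mid y)$ vanishes for all large $x$.*

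Take $J=2$, $\beta=\beta_2$, $\delta_n/\alpha_n\to\infty$ and $\zeta_n=(\alpha_n/\delta_n)^{\beta/2}$. The distribution constructed satisfies the hypotheses of [2, Theorem 3] with $\bar\rho_{\sup}=-\beta$, yet the error is not $O(\alpha_n^\beta)$. That theorem therefore cannot be read as saying that its displayed depths, or any other depths prescribed in advance, are sufficient.

There are two reasons. The remainder at the anchor does not decay as the extrapolation goes further, and the rate $p^{-2}$ in [2, Equation (46)] requires more than continuity. For equally smooth coefficients, the sharp one-anchor rate is
$$\log(\delta/\alpha)\,p^{-2s/d}+\delta^\beta .$$
The CENN attains it with sub-networks of width $25d+31$, see the end of the proof of Theorem 1.

## 5 Conclusion

For fixed-width networks and non-degenerate Hölder tail expansions, formula (2) gives the exact order of the trade-off between depth and a fixed number of anchors. We have not treated colliding exponents, a growing number of anchors or eLU neurons, or the statistical error of estimated anchors and weights. These are natural next questions.

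## A Proofs

Two results from the literature are used.

**(S)** [13] For $0<s<\infty$, every $f\in C^s(\Pi)$ is within $C_{s,d}\|f\|_{C^s}\,p^{-2s/d}$, uniformly on $\Pi$, of a ReLU network of width $25d+31$ and depth $p$.

**(KM)** [9], in the form of [3, Theorem 8.14]. Suppose a class of $\{0,1\}$-valued functions with $m$ real parameters is computed in at most $t$ arithmetic operations, comparisons and exponentiations, of which at most $k$ are exponentiations. Then its VC dimension is at most
$$m^2(k+1)^2+11m(k+1)\{t+\log_2(9m(k+1))\}.$$

Given a family $(h_\theta)$ of functions of $x$, write $\mathcal N(y;\theta)$ for the output of a network whose anchors read $h_\theta$. The first lemma turns an average-case bound at each $y$ into a distribution that is hard for all networks at once.

**Lemma 5.** *Let $\Theta=\prod_i[0,\tau_i]$ have dimension at most $K+1$. Let $h_\theta(x)$ be continuous in $(\theta,x)$ and computable in $O(1)$ of the operations in (KM). Put $\pi_0=3^{-K-1}/2$. Suppose that, for $\theta$ uniform on $\Theta$,*
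$$\mathbb P\big(|\mathcal N(y;\theta)-h_\theta(T)|\ge\varepsilon\big)\ge\pi_0\tag{4}$$
*for every $y$ and every $K$-anchor network of depth $p$. Then there is a smooth map $\vartheta:\Pi\to\Theta$, vanishing near $\partial\Pi$, with $\|\vartheta_i\|_{C^s}\le C_s\tau_ip^{2s/d}$ for all finite $s>0$, such that every such network satisfies*
$$\mathrm{Leb}\{y:\ |\mathcal N(y;\vartheta(y))-h_{\vartheta(y)}(T)|\ge\varepsilon\}\ge2^{-d-1}\pi_0 .$$

*Proof.* By continuity in the weights and the reverse Fatou lemma, it is enough to treat rational weights. This settles measurability.

Let $\mathcal F$ be the class of indicators of the events in (4), viewed as functions of $(y,\theta)$ and indexed by the network. Encode the type of each neuron by an extra parameter. Then (KM) applies with $m,t=O(p)$ and $k=O(1)$, so the VC dimension of $\mathcal F$ is at most $v=Cp^2$.

Divide $\Pi$ into $n$ equal cubes. Independently for each cube $a$, draw $\theta^a$ uniformly in $\Theta$ and $Y^a$ uniformly in the concentric cube of half the side. Symmetrization, Sauer's lemma and the maximal inequality for finitely many Rademacher sums require only independence. They give
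$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_a\big\{\mathbb Ef(Y^a,\theta^a)-f(Y^a,\theta^a)\big\}\le2\sqrt{\frac{2v\log(en/v)}n}.$$
Choose $n\asymp p^2$ so that the right-hand side is at most $\pi_0/2$. By Jensen's inequality, the bound remains true when the $Y^a$ are integrated out inside the supremum. In view of (4), some realization of $(\theta^a)$ therefore satisfies
$$\frac1n\sum_a\mathbb E_Yf(Y^a,\theta^a)\ge\pi_0/2\qquad\text{for all }f\in\mathcal F.\tag{5}$$

Let $\psi_a$ be rescaled copies of one smooth function with values in $[0,1]$, supported inside cube $a$ and equal to $1$ on its half-cube. Set $\vartheta=\sum_a\theta^a\psi_a$. Then $\|\vartheta_i\|_{C^s}\le C_s\tau_in^{s/d}$. Each half-cube has volume $2^{-d}/n$, so (5) gives the conclusion. □

The second lemma shows that an exponential polynomial vanishing at all the anchors cannot be small at $T$ unless its coefficients are small. It uses Pólya's factorization of Chebyshev systems [8, 12].

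Let $\lambda_j\in[\beta_j,\beta_j+1/T]$. Consider a list $f_1,\dots,f_{K+1}$ which starts with $f_1=1$ and possibly $f_2=x$. It continues, for some values of $j$, with either the *single* function $(x+R)e^{-\lambda_jx}$ or the *pair* $e^{-\lambda_jx},\,xe^{-\lambda_jx}$. Put $\ell=L$ if $x$ is in the list, and $\ell=1$ otherwise.

**Lemma 6.** *There is a constant $R$ such that the following holds for all $0\le x_1<\dots<x_K\le D$, with $x_{K+1}=T$.*

*(i) The determinant $\det[f_i(x_l)]$ is non-zero, and it changes by at most a constant factor as the $\lambda_j$ vary.*

*(ii) Let $u=\sum_i a_if_i$ vanish at $x_1,\dots,x_K$, and put $m=|u(T)|/\ell$. Then*
$$|a_i|\le Cm\times\begin{cases}T&\text{if }f_i=1,\\ 1&\text{if }f_i=x,\\ \delta^{-\beta_j}/D&\text{if }f_i\text{ is the single function of order }j,\\ \delta^{-\beta_j}D&\text{if }f_i\text{ belongs to the pair of order }j.\end{cases}$$

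*Proof.* Put $v(\lambda)=((-\lambda)^k)_{k=0}^K$ and $\dot v(\lambda)=(k(-\lambda)^{k-1})_{k=0}^K$, the first entry of $\dot v$ being zero. Regard $(1,x)$ as a pair with $\lambda=0$.

In the Wronskian matrix $[f_i^{(k)}(x)]$, subtract $x$ times the first column of each pair from the second. Then remove the factors $e^{-\lambda x}$, and the factor $x+R$ from single functions. The resulting matrix $M(x)$ has columns $v,\dot v$ for pairs and $v+\dot v/(x+R)$ for single functions.

The leading principal minors of $M(x)$ are within $O(1/R)$ of confluent Vandermonde determinants with separated nodes. Fix $R$ so large that they are bounded away from zero for $x\ge0$. The Wronskian $\mathcal W_i$ of $f_1,\dots,f_i$ then satisfies
$$|\mathcal W_i(x)|\asymp(x+R)^{n_i}e^{-\mu_ix},\qquad|\mathcal W_i'/\mathcal W_i|\le C,\tag{6}$$
where $n_i$ counts the single functions among $f_1,\dots,f_i$ and $\mu_i$ is the sum of the $i$ exponents.

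Set $\mathcal W_0=g_0=1$ and $g_i=\mathcal W_i/\mathcal W_{i-1}$. For a smooth function $u$, let $u_0=u$ and $u_i=\mathcal W(f_1,\dots,f_i,u)/\mathcal W_i$. Then
$$u_i=g_i\,(u_{i-1}/g_i)',\tag{7}$$
since both sides are monic differential operators of order $i$ that annihilate $f_1,\dots,f_i$. Their coefficients are ratios of minors of $M(x)$ and are therefore bounded.

(i) Factor $g_1(x_l)$ out of row $l$, subtract consecutive rows, and write the differences as integrals. Repeating this with (7) gives
$$|\det[f_i(x_l)]|=\int\prod_{i=1}^{K+1}\ \prod_{l=1}^{K+2-i}\Big|\frac{g_i}{g_{i-1}}(t^i_l)\Big|\ dt^2\cdots dt^{K+1},$$
where $t^1_l=x_l$ and $t^i_l<t^{i+1}_l<t^i_{l+1}$. There is no cancellation because each $g_i$ has constant sign. All the points lie in $[0,T]$ and each exponent moves by at most $1/T$, so (6) proves (i).

(ii) Assume $u\not\equiv0$. By (7) and Rolle's theorem, $u_i$ has at least $K-i$ zeros in $[0,D]$. Since $u_{K+1}=0$, the function $u_K$ is a multiple of $g_{K+1}$. This multiple is not zero, for otherwise (7) and the existence of these zeros would give successively $u_{K-1}\equiv0,\dots,u\equiv0$.

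We may thus assume $u_K>0$. By Rolle's theorem again, $u_i$ has exactly $K-i$ zeros in $[0,\infty)$, and they interlace those of $u_{i-1}$. Descending induction with (7) shows that each $u_i$ is positive after its last zero. Hence all the $u_i$ are non-negative on $[D,\infty)$.

For $x\in[D,D+1]$, (6) and (7) now give $u_{i-1}(x)\ge c\{u_{i-1}(D)+\int_D^xu_i\}$. Iterating, we obtain for $x\in[D+\frac12,D+1]$
$$u'(x)=u_1(x)\ge c\sum_{i=1}^Ku_i(D)\ge c'S,\qquad S:=\sum_{k=1}^K|u^{(k)}(D)| .$$
The last inequality holds because $(u',\dots,u^{(K)})\mapsto(u_1,\dots,u_K)$ is unit triangular with bounded entries.

The function $u$ is non-negative and non-decreasing on $[D,\infty)$. If $f_2=x$, it is also convex there, since $u_2=u''$. In both cases,
$$u(T)\ge c\,\ell S,\qquad0\le u(D)\le u(T).$$

The first column of $M(D)$ is the first basis vector, so deleting the first row and column leaves a matrix with bounded inverse. Consequently, the following quantities are $O(S)$, and hence $O(m)$:

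- the coefficient of $x$;
- $a(D+R)e^{-\lambda_jD}$, for a single function with coefficient $a$;
- $(a+Da')e^{-\lambda_jD}$ and $a'e^{-\lambda_jD}$, for a pair with coefficients $a,a'$.

As $e^{-\lambda_jD}\asymp\delta^{\beta_j}$, the last three bounds in (ii) follow. Evaluating $u$ at $D$ gives $|a_1|\le u(D)+CDm\le C'Tm$. □

We now define the hard families. Declare each order $j\ge2$ to be *fixed*, *single* or *double*, and set
$$h_\theta(x)=\theta_0+(1+\theta_1)x-\sum_{\rm fixed}e^{-\beta_jx}-\sum_{\rm single}e^{-\beta_jx-\theta_j(x+R)}-\sum_{\rm double}(1-\theta_j)e^{-(\beta_j+\theta_j')x}.\tag{8}$$
For $\kappa\in(0,1/2]$, the ranges are $\theta_0\in[0,\kappa]$ and $\theta_j,\theta_j'\in[0,\kappa\eta_j]$. Either $\theta_1$ is free in $[0,\kappa\eta_1]$ and $\ell=L$, or $\theta_1=0$ and $\ell=1$. Let $\omega$ be the minimum of $\omega_j^+$ over single orders, of $\omega_j^-$ over double orders, and of $\eta_1$ if $\theta_1$ is free.

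**Lemma 7.** *Assume (3). If (8) has $K+1$ free coordinates and $\omega>0$, then (4) holds with $\varepsilon=c\kappa\ell\omega$, where $c$ does not depend on $\kappa$.*

*Proof.* Write the parameter box as $\Theta=\prod_i[0,\tau_i]$, and let $\Theta'=\prod_i[\tau_i/3,2\tau_i/3]$.

*Fixed levels.* Fix distinct $x_1,\dots,x_K\in[0,D]$ and let $x_{K+1}=T$. Let $\Delta(\theta)$ be the Jacobian determinant of $\theta\mapsto(h_\theta(x_l))_{l\le K+1}$, and let $V(\theta)$ be the vector of cofactors of the last row. Then $\operatorname{div}V=0$ by the Piola identity. Moreover, $u=\sum_iV_i\,\partial_ih_\theta$ vanishes at $x_1,\dots,x_K$, and $u(T)=\Delta(\theta)$.

Up to factors of order one that do not depend on $x$, the $\partial_ih_\theta$ form a list as in Lemma 6. Also $\omega\le1/T$ by (3). That lemma therefore gives, on $\Theta$,
$$|\Delta(\theta)|\asymp|\Delta(0)|>0,\qquad|V_i(\theta)|\le\frac{C\,\tau_i\,|\Delta(0)|}{\kappa\ell\omega}.$$

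Let $\Psi_x$ be the time-one flow of the field $c_1\kappa\ell\omega\,V/|\Delta(0)|$. For a small constant $c_1$, trajectories started in $\Theta'$ remain in $\Theta$. The map $\Psi_x$ is injective, preserves volume, and preserves $h_\theta(x_1),\dots,h_\theta(x_K)$. Since $\Delta$ has constant sign, it changes $h_\theta(T)$ by at least $2\varepsilon$, where $\varepsilon=c\kappa\ell\omega$ and $c$ does not depend on the levels.

*Adaptive levels.* As is usual for adaptive information [14], we perturb $\theta$ so that the queries do not change. Fix a network and $y$. Order its anchors by layer, adding unused ones if there are fewer than $K$. Round the $k$-th level to a finite grid in $[0,D]$, using disjoint grids for different $k$. The rounded network queries a tuple $x(\theta)$ of distinct levels, which takes finitely many values.

Define $\Psi(\theta)=\Psi_{x(\theta)}(\theta)$ on $\Theta'$. By induction on the anchors, the rounded network queries the same levels and returns the same output under $\theta$ and under $\Psi(\theta)$. In particular $x(\Psi(\theta))=x(\theta)$, so the sets on which $x(\cdot)$ is constant have disjoint images. Thus $\Psi$ is injective and preserves volume.

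Let $B\subset\Theta$ be the set where the error is at least $\varepsilon$. Then $\Psi(\Theta'\setminus B)\subset B$, whence
$$2\,\mathrm{Leb}(B)\ge\mathrm{Leb}(\Theta')=3^{-K-1}\mathrm{Leb}(\Theta).$$
As the mesh of the grids tends to zero, the rounded outputs converge to the original output by continuity. The reverse Fatou lemma gives (4). □

**Proof of Theorem 1.** *Stored coefficients.* By (S), parallel ReLU networks of depth $\lfloor p/2\rfloor$ compute $\tilde\gamma,\tilde c_j,\tilde\lambda_j$ with uniform errors $O(\eta_1),O(\eta_j),O(\eta_j)$. For small $\delta_0$, the $\tilde\lambda_j$ are separated and exceed $\beta_2/2$, and the $\tilde c_j$ are bounded away from zero.

Fix $y$ and put $a_j=c_je^{-\lambda_jD}$ and $\tilde a_j=\tilde c_je^{-\tilde\lambda_jD}$. Then $|a_j|\le A\delta^{\beta_j}$ and
$$\log(a_j/\tilde a_j)=D(\tilde\lambda_j-\lambda_j)+O(\eta_j)=O(\eta_jD).\tag{9}$$

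*A local model.* We approximate $h(D+z\mid y)$ by
$$H_\xi(z)=\xi_0+\xi_1z+\sum_{j=2}^J\tilde a_j\exp\{-\tilde\lambda_jz+P_j(z)/\tilde a_j\}.$$
Here $P_j(z)$ is $0$, $\xi_j(1+z/D)$ or $\xi_j+\xi_j'z$, according as none, one or both of $\omega_j^\pm$ are selected. There are two selection rules.

- Rule A freezes $\xi_1=\tilde\gamma$ and selects the $K-1$ largest of the $\omega_j^\pm$.
- Rule B, available for $K\ge2$, leaves $\xi_1$ unknown and selects the $K-2$ largest.

If there are not enough numbers, all are selected. In each case there are $k\le K$ unknowns. Their target values are
$$\xi_0^*=b+\gamma D,\quad\xi_1^*=\gamma,\quad\xi_j^*=\tilde a_j\log(a_j/\tilde a_j),\quad\xi_j'^*=\tilde a_j(\tilde\lambda_j-\lambda_j).$$

Compare the $j$-th term of $H_{\xi^*}$ with $a_je^{-\lambda_jz}$, uniformly in $z\ge-K$. With no unknown, the difference is $O(\omega_j^+)$ by (9). With one unknown, the amplitude is exact and the exponent is wrong by $O(\eta_j/D)$, again by (9), so the difference is $O(\omega_j^-)$. With two unknowns it is zero. Hence, for $z\ge-K$,
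$$|H_{\xi^*}(z)-h(D+z\mid y)|\le C\begin{cases}\eta_1|z|+\omega_{(K)}+\delta^\beta&\text{under Rule A},\\ \omega_{(K-1)}+\delta^\beta&\text{under Rule B}.\end{cases}\tag{10}$$

*Solving for the unknowns.* Let $\mathbf h$ and $\mathbf H(\xi)$ be the vectors of the values of $h(D+z\mid y)$ and $H_\xi(z)$ at $z=0,-1,\dots,1-k$. Let $\mathcal B$ be the box
$$|\xi_0|\le2AD,\qquad|\xi_1|\le A,\qquad|\xi_j|,|\xi_j'|\le\kappa_0|\tilde a_j|,$$
restricted to the unknowns, where $\kappa_0\le\beta_2/4$ is a small constant. By (9), $\xi^*\in\mathcal B$ for small $\delta_0$.

On $\mathcal B$, the Jacobian of $\mathbf H$ is $G+O(\kappa_0+1/D)$, where the columns of $G$ are the values of those functions $1,\ z,\ e^{-\tilde\lambda_jz},\ ze^{-\tilde\lambda_jz}$ that correspond to unknowns. Up to bounded column factors, $G$ is a confluent Vandermonde matrix in the separated nodes $1,e^{\tilde\lambda_j}$. Thus $G^{-1}$ is bounded.

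Start from $\xi^{(0)}=0$ and iterate
$$\xi^{(n+1)}=\mathrm{clip}_{\mathcal B}\big\{\xi^{(n)}+G^{-1}(\mathbf h-\mathbf H(\xi^{(n)}))\big\}.$$
Coordinatewise clipping fixes $\xi^*$ and is $1$-Lipschitz. So, for small $\kappa_0$ and $\delta_0$,
$$\|\xi^{(n+1)}-\xi^*\|_\infty\le\tfrac12\|\xi^{(n)}-\xi^*\|_\infty+C\nu,\qquad\nu=\|\mathbf h-\mathbf H(\xi^*)\|_\infty .$$
After $O(D)$ steps we obtain $\hat\xi$ within $C(\nu+\delta^\beta)$ of $\xi^*$, and we output $H_{\hat\xi}(L)$.

On $\mathcal B$, the map $\xi\mapsto H_\xi(L)$ is $C$-Lipschitz under Rule A and $CL$-Lipschitz under Rule B. By (10), the two errors are respectively at most
$$C(L\eta_1+\omega_{(K)}+\delta^\beta)\qquad\text{and}\qquad CL(\omega_{(K-1)}+\delta^\beta).$$
The smaller one is at most $CE_K(p)$.

*Realization by ReLU neurons.* This computation uses $O(1)$ registers and $O(T)$ instructions: affine maps, maxima, products, exponentials and reciprocals. All values, reciprocals included, are bounded by $e^{CT}$, and the arguments of the exponentials are $O(T)$. Each instruction is $e^{CT}$-Lipschitz near its exact input. Accuracy $e^{-C'T^2}$ per instruction therefore changes the output by at most $\delta^\beta$.

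For an exponential, this accuracy is reached by a Taylor polynomial of degree $O(T^2)$ in Horner form. For $1/a$, it is reached by $O(T)$ steps of $t\mapsto t(2-at)$ started at $ae^{-2CT}$, because $1-at$ is squared at each step.

There remain $O(T^3)$ affine maps, maxima and products, with values bounded by $e^{CT}$. Accuracy $e^{-C'T^4}$ now suffices for each product. The sawtooth construction of [16, Propositions 2 and 3] provides it with fixed width and depth $O(T^4)$. The total depth is $p/2+O(T^7)\le p$ for small $\delta_0$.

Finally, for $K=1$ the equation $\mathbf H(\xi)=\mathbf h$ has an explicit solution, with output
$$h(D\mid y)+\tilde\gamma L+\sum_j\tilde c_j\big(e^{-\tilde\lambda_jT}-e^{-\tilde\lambda_jD}\big).$$
This is a CENN, and (10) bounds its error by $CE_1(p)$. □

**Proof of Theorem 2.** One of the four numbers
$$\omega_{(K)},\qquad L\min(\eta_1,\omega_{(K-1)}),\qquad\delta^\beta,\qquad L\min(\eta_1,\delta^\beta)$$
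is at least $E_K(p)/4$. In each case we give a family satisfying (4) with $\varepsilon\ge c\kappa E_K(p)$.

In the first case, select the $K$ largest of the $\omega_j^\pm$ and set $\theta_1=0$. In the second, select the $K-1$ largest and leave $\theta_1$ free. Declare $j$ fixed, single or double according as none, one or both of $\omega_j^\pm$ are selected. Then (8) has $K+1$ free coordinates and $\ell\omega$ is the number under consideration, so Lemma 7 applies.

In the last two cases we modify the tail only beyond the anchors, in the manner of Hall and Welsh [7]. With $h_0(x)=x-\sum_je^{-\beta_jx}$, take respectively
$$h_\theta(x)=h_0(x)+\theta\min\{1,(x-D)_+\},\qquad0\le\theta\le\kappa\delta^\beta,$$
$$h_\theta(x)=h_0(x)+\theta(x-D)_+,\qquad0\le\theta\le\kappa\min(\eta_1,\delta^\beta).$$
The output of a network does not depend on $\theta$, while $h_\theta(T)$ is uniform on an interval. Thus (4) holds with $\varepsilon$ equal to a quarter of the length of that interval.

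In the notation of (1), the first of these two families has $b=\theta$ and $|r|\le\theta\,\mathbf 1\{x\le D+1\}$. The second has $\gamma=1+\theta$, $b=-\theta D$ and $r=\theta(D-x)_+$. In both, $|b|\le\kappa$ and $|r|\le C\kappa e^{-\beta x}$.

Apply Lemma 5 and set $h(x\mid y)=h_{\vartheta(y)}(x)$. This function is continuous and increasing in $x$, so it defines a conditional distribution. Its coefficients are perturbations of $\gamma=1$, $c_j=-1$ and $\lambda_j=\beta_j$, with $\lambda_j\ge\beta_j$. Coefficients with $s_j=\infty$ are not perturbed. The other perturbations have $C^{s_j}$ norm at most $C\kappa\eta_jp^{2s_j/d}=C\kappa$; for $c_j=-e^{-R\vartheta_j}$, this uses that $C^{s_j}$ is a Banach algebra. For a small constant $\kappa$, the distribution belongs to $\mathcal C$, and Lemma 5 gives the stated measure. □

**Proof of Corollary 3.** For small $\delta_0$, the ordering is $\omega_2^+>\omega_2^->\omega_3^+>\cdots$, and $w_{K+1}\le w_K\le1$. With $\eta=p^{-2s/d}$, Theorems 1 and 2 give
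$$\mathcal E_K(p)\asymp L\eta w_K+L\min(\eta,\delta^\beta)+\delta^\beta .$$
In the first regime, the last two terms contribute at most $\varepsilon/2$, so the condition on $p$ is $L\eta w_K=O(\varepsilon)$. In the second, $\mathcal E_K(p)\le\varepsilon$ forces $\eta<\delta^\beta$, and hence $L\eta=O(\varepsilon)$. This condition, with a small constant, is also sufficient. In the third regime, the last term alone gives $\mathcal E_K(p)>\varepsilon$. □

**Proof of Corollary 4.** For every small $\kappa$, the proof of Theorem 2 gives a perturbation of $h_0$ that forces an error of at least $c\kappa E_K(p)$. It vanishes near $\partial\Pi$, has size $O(\kappa)$ in all the norms defining $\mathcal C$, and has zero remainder for $x\ge D+1$.

Take disjoint closed cubes $\Pi_1,\Pi_2,\ldots$ in $\Pi$. Rescaling a perturbation to $\Pi_i$ and extending it by zero multiplies its norms by at most some $C_i\ge1$. The lower bound is preserved, since the networks are stable under affine changes of $y$.

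Choose $\kappa_i>0$ with $\sum_iC_i\kappa_i$ small, and then $n_1<n_2<\cdots$ with $\zeta_{n_i}\le c\kappa_i$. On $\Pi_i$, use the perturbation associated with $\kappa_i$ and $(\alpha_{n_i},\delta_{n_i},p_{n_i})$, and keep $h_0$ elsewhere. The perturbations are summable in norm, so the resulting distribution belongs to $\mathcal C$. It has the required property at each $n_i$. □

## References

[1] E. M. Achour, A. Foucault, S. Gerchinovitz, and F. Malgouyres. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. In *Advances in Neural Information Processing Systems*, 2022.

[2] M. Allouche, S. Girard, and E. Gobet. Estimation of extreme quantiles from heavy-tailed distributions with neural networks. Preprint of June 24, 2022; published in *Stat. Comput.*, 34, 2024. All numbering and comments here refer to the preprint.

[3] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

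[4] C. Brezinski and M. Redivo Zaglia. *Extrapolation Methods: Theory and Practice*. North-Holland, 1991.

[5] A. Daouia, L. Gardes, and S. Girard. On kernel smoothing for extremal quantile regression. *Bernoulli*, 19:2557–2589, 2013.

[6] S. Engelke, N. Gnecco, and A. Sabourin. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909, 2026.

[7] P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084, 1984.

[8] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[9] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 54:169–176, 1997.

[10] D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv preprint, 2024.

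[11] V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 15:291–300, 1999.

[12] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.*, 24:312–324, 1922.

[13] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.*, 24(357):1–52, 2023.

[14] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[15] I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.*, 73:812–815, 1978.

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[17] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Conference on Learning Theory*, pages 639–649, 2018.
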